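# General-Purpose Secret Sharing for Monotone Policies with One Negation Implies Witness Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rights language such as XrML says which sets of licenses entitle a user to some content. A policy can be enforced without a trusted monitor by attaching a share of the content key to each license. This requires the policy to be monotone: an additional license must never take a permission away. For variable-free policies without negation, one-way functions are known to suffice. We prove that any polynomial-time scheme that handles every monotone policy with a single negated condition yields witness encryption for NP. So does any scheme that handles every monotone function given by a depth-three formula. If one-way functions exist, secret sharing for either class is therefore equivalent to secret sharing for monotone NP, and implies public-key encryption.

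We then consider schemes tailored to individual policies. Unless the polynomial hierarchy collapses, no fixed, true decisional assumption with an efficient challenger gives all of these policies polynomial-size schemes with polynomial-size hybrid proofs. Finally, under a nonuniform nondeterministic exponential-time hypothesis, there are monotone functions of $N$ variables with polynomial-size circuits for which statistical secret sharing needs a dealer of size $2^{\Omega(N)}$, for infinitely many $N$.

## 1. Introduction

XrML is a language for writing the licenses that govern digital content. Halpern and Weissman [2008] gave formal semantics to a fragment of it and identified queries that can be answered in polynomial time. They also pointed out that the language lacks negation, so that one cannot make a permission depend on the absence of an objection. They showed that adding negation makes query answering NP-hard, and asked for useful tractable extensions.

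A policy must be enforced as well as evaluated. Once content has left its owner's hands, there may be no trusted program to answer queries. The cryptographic remedy is to encrypt the content and attach a *share* of the key to each license, so that exactly the authorized sets of licenses recover the key (see, e.g., Bradshaw et al. [2004]). This is secret sharing. Since a user can always conceal a license, it makes sense only for *monotone* policies, those under which every superset of an authorized set is authorized. A policy can be monotone even though it is written with negation. It is thus natural to hope that negation is harmless as long as the policy remains monotone and easy to evaluate.

Whether this is so is a basic question about secret sharing. Formulas without negation have perfectly private schemes [Benaloh and Leichter 1988]. Yao showed that one-way functions suffice for circuits without negation (see Vinod et al. [2003]). At the other extreme, Rudich showed that a scheme for an NP-complete access structure, together with one-way functions, yields oblivious transfer. Komargodski, Naor, and Yogev [2014], who report Rudich's argument, obtained schemes for all monotone functions in NP from one-way functions and *witness encryption* [Garg et al. 2013b]. Witness encryption is a powerful primitive. It follows from indistinguishability obfuscation [Garg et al. 2013a] and has been constructed from generic groups [Hair and Sahai 2026], but it is not known to follow from ordinary public-key encryption.

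Between these extremes lie the monotone functions that are easy to compute with the help of negation. Rudich's argument says nothing about them, because it relies on the hardness of recognizing authorized sets. Komargodski et al. point to this gap and ask which assumptions are required for which access structures.

We answer the question for general-purpose schemes, in which the dealer is an algorithm that takes the policy as input. A scheme that works for all monotone policies with *one* negated condition implies witness encryption for NP (Theorem 4.1). The scheme may behave arbitrarily on policies that are not monotone, and the implication uses no further assumption. The same is true for depth-three formulas. Both thresholds are sharp, since formulas with no negation or of depth two have perfectly private schemes. Given one-way functions, the converse holds as well. Thus secret sharing for all monotone functions presented by circuits cannot be based on one-way functions unless public-key encryption can.

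One might try to escape by designing a separate scheme for each policy. We show that this fails for the usual style of security proof. Fix a true decisional assumption with an efficient challenger. Unless the polynomial hierarchy collapses, some sequence of monotone policies with one negation has no polynomial-size scheme whose privacy follows from that assumption by a polynomial-size hybrid argument (Theorem 5.2). For statistical privacy and general circuits, a nonuniform nondeterministic form of the exponential-time hypothesis gives an exponential lower bound on the size of the dealer (Theorem 5.4).

It has long been known that negations cannot always be removed cheaply from the description of a monotone function [Razborov 1985; Ajtai and Gurevich 1987; Cavalar and Oliveira 2023]. Such results limit particular constructions of schemes, whereas Theorem 4.1 applies to every general-purpose construction. Beimel and Ishai [2005] connected efficient statistical secret sharing with statistical zero knowledge, and we use that connection in Section 5. Larsen and Simkin [2020] showed by counting that some access structure needs exponentially long shares or exponentially large reconstruction circuits; their argument does not produce a function with small circuits. Applebaum and Nir [2025] proved hardness results for the different problem of estimating the best share size of a given function.

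Section 2 describes the policies, and Section 3 defines enforcement. Section 4 states the main theorem and gives the construction behind it. Section 5 treats tailored schemes, and Section 6 discusses what remains open. Proofs are deferred to the appendix.

## 2. Policies

We use the variable-free part of the fragment studied by Halpern and Weissman. Here $p$ ranges over primitive principals and $\mathbf{Pr}$ over properties.

$$
\begin{array}{lll}
\mathit{license} &::=& (p,\mathit{grant})\\
\mathit{grant} &::=& \mathit{cond}\to\mathit{conc}\\
\mathit{cond} &::=& \mathbf{true}\mid \mathbf{Said}(p,\mathit{conc})\mid \mathit{cond}\wedge\mathit{cond}\\
\mathit{conc} &::=& \mathbf{Pr}(p)\mid \mathbf{Perm}(p,\mathtt{issue},\mathit{grant})
\end{array}
$$

A query involves a finite set $L$ of licenses and a finite set $R$ of *root grants*, which are taken on trust. We allow the condition of a root grant to have conjuncts of the form $\neg\mathbf{Said}(p,e)$. Licenses contain no negation. The semantics consists of two inductive definitions.

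- $\mathbf{Said}(p,e)$ *holds* if $L$ contains a license $(p,d\to e)$ such that $d$ holds. The condition $\mathbf{true}$ always holds, and a conjunction holds if its conjuncts do. Once these conditions are settled, $\neg\mathbf{Said}(p,e)$ holds iff $\mathbf{Said}(p,e)$ does not.
- A conclusion $e$ *follows* from $L$ and $R$ if there is a grant $g=(d\to e)$ such that $d$ holds and either $g\in R$, or $(p,g)\in L$ for some $p$ such that $\mathbf{Perm}(p,\mathtt{issue},g)$ follows.

A *policy* is a tuple $(e,R,L,U)$. The licenses in $L$ are public, and those in $U$ are the ones that a user may or may not hold. A set $Z\subseteq U$ is *authorized* if $e$ follows from $L\cup Z$ and $R$. An *unless policy* is one in which $R$ consists of two grants of the form

$$\mathbf{Said}(p,e_1)\wedge\neg\mathbf{Said}(p,e_2)\to e,\qquad\qquad \mathbf{Said}(p,e_3)\to e.$$

**Example 2.1.** Alice may read a textbook if the registrar says that she is enrolled, unless the registrar says that she is on the staff. She may also read it if the registrar says that she has a subscription. Let $U$ contain the registrar's licenses "Alice is enrolled" and "Alice is on the staff". If $L$ is empty, the policy is not monotone, since Alice gains by hiding the second license. If $L$ contains the registrar's license "if I say that Alice is on the staff, then she has a subscription", the policy is monotone. □

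We also view a Boolean circuit or formula over a set $U$ of variables as a policy; it authorizes $Z$ if it accepts the characteristic vector of $Z$. We reserve *monotone* for the semantic property and use *negation-free* for the syntactic one. Depth counts layers of unbounded fan-in AND and OR gates, with negations at the leaves.

**Proposition 2.2.** *(a) Every policy can be converted in polynomial time to an equivalent circuit, which is negation-free if the policy is. (b) Given negation-free formulas $A$, $T$, and $B$, the formula $B\vee(A\wedge\neg T)$ can be converted in polynomial time to an equivalent unless policy.*

In particular, all of our policies can be evaluated in polynomial time.

## 3. Enforcement

Let $\lambda\ge7$ be a security parameter. Adversaries are nonuniform polynomial-size circuits, and all algorithms run in strict polynomial time. It is enough to consider one-bit secrets. As in Applebaum et al. [2023], the dealer receives a description of the access structure.

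**Definition 3.1.** A *scheme* for a class $\mathcal C$ of policies is a pair of probabilistic polynomial-time algorithms. For $P\in\mathcal C$ and a bit $b$, the algorithm $\mathbf{Share}(1^\lambda,P,b)$ outputs a public string and a share for each element of $U$. We write $\sigma_Z$ for the public string together with the shares of $Z$. The algorithm $\mathbf{Rec}(1^\lambda,P,Z,\sigma_Z)$ outputs a bit. There are two requirements.

- *Correctness.* If $P$ is monotone and authorizes $Z$, then $\mathbf{Rec}$ outputs $b$ with probability at least $0.99$.
- *Privacy.* For every polynomial-size sequence of monotone policies $P_\lambda\in\mathcal C$ and unauthorized sets $Z_\lambda$, the distributions of $\sigma_{Z_\lambda}$ for $b=0$ and $b=1$ are computationally indistinguishable. □

Nothing is required if $P$ is not monotone; malformed output is then replaced by a default value.

The positive results quoted in the introduction give schemes in the following cases.

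- Negation-free formulas have a perfectly private scheme.
- So do depth-two formulas. After trivial terms or clauses are discarded, deleting the negative literals from a monotone DNF or CNF does not change its function [Quine 1953].
- If one-way functions exist, negation-free policies have a scheme, by Proposition 2.2(a) and Yao's construction.

Throughout, each clause of a 3-CNF has exactly three distinct variables.

**Definition 3.2.** A *witness encryption scheme* is a pair of probabilistic polynomial-time algorithms. $\mathbf{Enc}(1^\lambda,\varphi,b)$ encrypts a bit $b$ to a 3-CNF $\varphi$. Given the ciphertext and any assignment satisfying $\varphi$, the algorithm $\mathbf{Dec}$ recovers $b$, except with probability $2^{-\lambda}$. For every polynomial-size sequence of unsatisfiable 3-CNFs, the encryptions of $0$ and $1$ are computationally indistinguishable. □

This is the notion of Garg et al. [2013b], with negligible decryption error allowed. By the Cook–Levin reduction, it gives witness encryption for every NP relation.

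## 4. Negation

### 4.1 The Main Theorem

**Theorem 4.1.** *Consider the following statements.*

*(a) There is a scheme for unless policies.*

*(b) There is a scheme for depth-three formulas.*

*(c) There is a scheme for all circuits.*

*(d) There is a witness encryption scheme.*

*Each of (a), (b), and (c) implies (d). If one-way functions exist, then all four are equivalent.*

The implication from (d) to (c) is due to Komargodski et al. The new part is that (a) and (b) each imply (d).

A nondeterministic circuit authorizes $Z$ if it accepts $Z$ with some witness. A scheme for such circuits is defined as before, except that $\mathbf{Rec}$ also receives a witness. This is secret sharing for monotone NP.

**Corollary 4.2.** *Suppose that one-way functions exist and that there is a scheme for unless policies or for depth-three formulas. Then there is a scheme for all nondeterministic circuits, and there is a public-key encryption scheme with negligible decryption error.*

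### 4.2 A Tempting Reduction

The following example shows where the difficulty lies.

**Example 4.3.** Given $\varphi$, take one variable for each literal. Let $C_\varphi$ accept $Z$ if $Z$ contains exactly one literal from each complementary pair and the resulting assignment satisfies $\varphi$. To encrypt a bit, we might share it according to $C_\varphi$ and publish all the shares. If $\varphi$ is unsatisfiable, then $C_\varphi$ rejects everything, so it is monotone and the bit is hidden.

If $\varphi$ is satisfiable, however, then $C_\varphi$ is not monotone, and the scheme owes us nothing. Indeed, a scheme could output empty shares on every circuit of this shape. That is the right output whenever such a circuit is monotone. □

The problem is not peculiar to this example. Suppose that a policy rejects the published set but accepts a subset determined by a witness. Then it is not monotone, so decryption takes place outside the scheme's guarantee. We must somehow force the scheme to work there anyway.

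### 4.3 A Correct Reduction

Our solution is to let the encryptor test the scheme, without a witness, on exactly the distribution of sets that the decryptor will use.

**Theorem 4.4.** *From a 3-CNF $\varphi$ we can compute in polynomial time negation-free formulas $A,T,B$ over a set $U$, and samplers for distributions $\mathcal X$ and $\mathcal Y$ on subsets of $U$, such that $F_\varphi=B\vee(A\wedge\neg T)$ has the following properties.*

*(a) $F_\varphi$ accepts every set in the support of $\mathcal X$ and rejects every set in the support of $\mathcal Y$.*

*(b) If $\varphi$ is unsatisfiable, then $F_\varphi$ is monotone.*

*(c) Given an assignment $a$ satisfying $\varphi$ and a set $Y$ in the support of $\mathcal Y$, we can compute in polynomial time a subset $Y^a\subseteq Y$. If $Y$ has distribution $\mathcal Y$, then $Y^a$ has distribution $\mathcal X$.*

*(d) A depth-three formula equivalent to $F_\varphi$ can be computed in polynomial time.*

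Given this theorem, encryption is simple. The encryptor checks whether the scheme reconstructs correctly on samples from $\mathcal X$. If it does, she publishes the shares of samples from $\mathcal Y$, and anyone with a witness can cut these down to samples from $\mathcal X$. If it does not, then $F_\varphi$ is almost certainly not monotone. In that case $\varphi$ is satisfiable, and she may send the message in the clear.

We now give the construction. Let $\varphi$ have $n$ variables. For a clause $c$, let $V_c\subseteq[n]$ index its variables, and let $\gamma^c\in\mathbb F_2^{V_c}$ be the assignment that falsifies it. Write $r|_c$ for the restriction of $r\in\mathbb F_2^n$ to $V_c$. The set $U$ has two kinds of elements:

- $z(i,j,u,v)$, for $i,j\in[n]$ and $u,v\in\mathbb F_2$; and
- $w(c,\alpha)$, for each clause $c$ and each $\alpha\in\mathbb F_2^{V_c}$.

The four elements $z(i,j,\cdot,\cdot)$ form *block* $(i,j)$, which we picture as the plane $\mathbb F_2^2$. For $r,s\in\mathbb F_2^n$ and $x,y\in\mathbb F_2^{n\times n}$, define

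$$
\begin{aligned}
X(r,x)&=\{z(i,j,r_i,x_{ij}) : i,j\in[n]\}\ \cup\ \{w(c,\alpha):\alpha=r|_c\},\\
Y(s,y)&=\{z(i,j,u,y_{ij}+us_j) : i,j\in[n],\ u\in\mathbb F_2\}\ \cup\ \{w(c,\alpha):\alpha\ne s|_c+\gamma^c\}.
\end{aligned}
$$

The distributions $\mathcal X$ and $\mathcal Y$ are obtained by choosing $(r,x)$ and $(s,y)$ uniformly. In block $(i,j)$, the set $X(r,x)$ has one point, with first coordinate $r_i$. The set $Y(s,y)$ has one line, with slope $s_j$. The $w$-part of $X(r,x)$ lies in the $w$-part of $Y(s,y)$ exactly when $r+s$ satisfies $\varphi$.

The formulas are

$$
\begin{aligned}
\mathrm{Row}(i,u)&=\bigwedge_{j}\big(z(i,j,u,0)\vee z(i,j,u,1)\big),\\
\mathrm{Col}(j,\theta)&=\bigvee_{i,v}\big(z(i,j,0,v)\wedge z(i,j,1,v+\theta)\big),\\
A&=\bigwedge_{c,\alpha}\Big(w(c,\alpha)\vee\bigvee_{i\in V_c}\mathrm{Row}(i,\alpha_i+1)\Big),\\
T&=\bigwedge_j\big(\mathrm{Col}(j,0)\vee\mathrm{Col}(j,1)\big),\\
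B&=\bigvee_{c,\alpha}\Big(w(c,\alpha)\wedge\bigwedge_{j\in V_c}\mathrm{Col}(j,\alpha_j+\gamma^c_j)\Big).
\end{aligned}
$$

Roughly speaking, every set reveals all of $r$ or all of $s$. If some column contains no line, then $T$ is false and that column pins down $r$. If every column contains a line, then $T$ is true and the slopes give $s$. So a violation of monotonicity reveals both vectors, and their sum satisfies $\varphi$.

Two ingredients are borrowed. The elements $w(c,\alpha)$ are the standard way of turning a CNF into a monotone function in circuit lower bounds [Raz and McKenzie 1999; Göös and Pitassi 2018]. A random point on a random line is the correlation used to precompute oblivious transfer [Beaver 1995].

## 5. Tailored Schemes

Theorem 4.1 exploits the fact that the dealer cannot tell whether a policy is monotone. We now remove that handicap. A *tailored scheme* for a polynomial-size sequence $(P_\lambda)$ of monotone policies is a sequence of polynomial-size randomized circuits $(\mathbf{Share}_\lambda,\mathbf{Rec}_\lambda)$ that satisfies correctness. The circuits may depend on the policies in any way. We ask how such a scheme could be proved private.

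### 5.1 Hybrid Proofs

A *game* $\mathcal G$ is a pair $(G^0,G^1)$ of probabilistic polynomial-time interactive machines with input $1^\lambda$. It is *hard* if polynomial-size oracle circuits distinguish the two machines with only negligible advantage. The security of a pseudorandom generator or an encryption scheme is an assumption of this form. So are decisional Diffie–Hellman and learning with errors.

**Definition 5.1.** A *hybrid* is a pair $(M,\beta)$, where $M$ is a randomized oracle circuit and $\beta$ is a bit. It denotes the output distribution of $M$ with oracle $G^\beta(1^\lambda)$.

A *$(q,\varepsilon)$-proof* for two sampling circuits is a sequence of hybrids, of total description length at most $q$, that begins with the first circuit and ends with the second. Consecutive hybrids must either have the same circuit $M$ or be within statistical distance $\varepsilon$.

A tailored scheme *has hybrid proofs from $\mathcal G$* if, for some polynomial $Q$ and negligible $\varepsilon$, the following holds for all $\lambda$ and all unauthorized $Z$. The two circuits that run $\mathbf{Share}_\lambda$ on $0$ and on $1$ and output $\sigma_Z$ have a $(Q(\lambda),\varepsilon(\lambda))$-proof. □

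If $\mathcal G$ is hard, then hybrid proofs imply privacy. The usual analysis of Yao's scheme has this form, with $\mathcal G$ the security game of a symmetric encryption scheme.

**Theorem 5.2.** *Let $\mathcal G$ be a hard game. If every polynomial-size sequence of monotone unless policies has a tailored scheme with hybrid proofs from $\mathcal G$, then $\mathsf{coNP}\subseteq\mathsf{AM}$. The same holds for monotone depth-three formulas.*

The inclusion $\mathsf{coNP}\subseteq\mathsf{AM}$ collapses the polynomial hierarchy [Boppana et al. 1987]. The idea that a short hybrid argument serves as a certificate appears in discussions of witness encryption and obfuscation [Garg et al. 2013b; Liu and Zhandry 2017]. What Theorem 4.4 adds is a way to certify the correctness of the scheme too.

A scheme with negligible statistical privacy error has one-step proofs from any game, including a trivial game with $G^0=G^1$. This gives the following corollary.

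**Corollary 5.3.** *Unless $\mathsf{coNP}\subseteq\mathsf{AM}$, some polynomial-size sequence of monotone unless policies, and some such sequence of monotone depth-three formulas, has no statistically private tailored scheme.*

### 5.2 The Size of the Dealer

For a monotone function $f$ of $N$ variables, let $\mathrm{dealer}(f)$ be the least size of a randomized circuit $\mathbf{Share}$ with the following property. The distributions of $\sigma_Z$ for the two secrets are at statistical distance at least $0.98$ if $f(Z)=1$, and at most $0.01$ if $f(Z)=0$. Reconstruction need not be efficient. The scheme of Ito et al. [1987] shows that $\mathrm{dealer}(f)\le2^{O(N)}$ for every $f$.

We show that this can be optimal even if $f$ is easy to compute. We use a nonuniform, nondeterministic form of the exponential-time hypothesis (cf. Carmosino et al. [2016]).

*Hypothesis H.* There is a $\delta>0$ such that, for infinitely many $n$, no nondeterministic circuit of size $2^{\delta n}$ accepts exactly the unsatisfiable formulas among the 3-CNFs with $n$ variables and $n$ clauses. (Variables may go unused, and clauses may repeat.)

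**Theorem 5.4.** *Under Hypothesis H, there are $\eta>0$ and monotone functions $f_n$ of $N=200n$ variables, with polynomial-size circuits, such that $\mathrm{dealer}(f_n)\ge2^{\eta N}$ for infinitely many $n$.*

The proof replaces the grid of blocks in Section 4.3 by an error-correcting code.

## 6. Concluding Remarks

Tractable evaluation is not the only test that an extension of a rights language should pass. Unless policies are easy to evaluate, and monotone ones give a user no reason to hide a license. Even so, given one-way functions, a general-purpose scheme for them is as hard to construct as one for all of monotone NP.

Our results have three limitations.

- Theorem 4.1 concerns one algorithm for a whole class of policies, and the hard sequences in Section 5 are not explicit. We have not shown that a particular access structure, such as perfect matching, needs more than one-way functions.
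- Theorem 5.2 does not cover arguments with exponentially many hybrids, or arbitrary reductions that call the adversary repeatedly.
- Theorem 5.4 bounds the work of the dealer, not the length of the shares.

The results suggest asking the author of a policy to supply a proof that it is monotone. A resolution proof can be turned into a negation-free circuit by monotone interpolation [Krajíček 1997; Pudlák 1997], and then one-way functions suffice again. We do not know whether proofs in stronger systems can be used in a similar way.

## Appendix A. Proofs

**Proposition 2.2.** *(a) Every policy can be converted in polynomial time to an equivalent circuit, which is negation-free if the policy is. (b) For negation-free formulas $A,T,B$, the formula $B\vee(A\wedge\neg T)$ can be converted in polynomial time to an equivalent unless policy.*

*Proof.* For (a), only polynomially many statements are relevant. They are the $\mathbf{Said}$ conditions and conclusions that occur in the policy, and the conclusions $\mathbf{Perm}(p,\mathtt{issue},g)$ for $(p,g)\in L\cup U$. Each of the two inductive definitions therefore stabilizes after polynomially many rounds. In each round, the value of a statement is an OR of ANDs of input bits and previously computed values. Negation is needed only for the conjuncts $\neg\mathbf{Said}(p,e)$, between the two stages.

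For (b), fix a principal $p$. For each subformula $K$ of $A$, $T$, or $B$, take a fresh property and let $e_K$ be the conclusion that $p$ has it.

- Identify each variable $K$ with the license $(p,\mathbf{true}\to e_K)$ in $U$.
- If $K=\bigwedge_iK_i$, put $(p,\bigwedge_i\mathbf{Said}(p,e_{K_i})\to e_K)$ in $L$.
- If $K=\bigvee_iK_i$, put $(p,\mathbf{Said}(p,e_{K_i})\to e_K)$ in $L$ for each $i$.

By induction, $\mathbf{Said}(p,e_K)$ holds given $L\cup Z$ iff $K$ accepts $Z$. Let $e$ be a fresh conclusion, and take $(e_1,e_2,e_3)=(e_A,e_T,e_B)$ in the definition of an unless policy. Then $e$ can follow only from the two root grants, and it does so iff $B\vee(A\wedge\neg T)$ accepts $Z$. □

We prove Theorem 4.4 next, since the remaining proofs depend on it.

**Theorem 4.4.** *The formula $F_\varphi$ and the distributions $\mathcal X,\mathcal Y$ of Section 4.3 satisfy (a)–(d).*

*Proof.* For (a), first consider $X(r,x)$. It has one element in each block, so every $\mathrm{Col}$ formula is false, and $T$ is false. Also, $\mathrm{Row}(i,r_i)$ is true for every $i$. Consider the conjunct of $A$ indexed by $(c,\alpha)$. If $\alpha=r|_c$, it contains the true variable $w(c,\alpha)$. Otherwise $\alpha_i+1=r_i$ for some $i\in V_c$, so it contains a true $\mathrm{Row}$ formula. Hence $A$ is true, and $F_\varphi$ accepts.

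On $Y(s,y)$, the formula $\mathrm{Col}(j,\theta)$ is true iff $\theta=s_j$. So $T$ is true. The disjunct of $B$ indexed by $(c,\alpha)$ can be true only if $\alpha=s|_c+\gamma^c$, but then $w(c,\alpha)\notin Y(s,y)$. Hence $B$ is false, and $F_\varphi$ rejects.

For (b), suppose that $\varphi$ is unsatisfiable, $Z\subseteq Z'$, and $F_\varphi$ accepts $Z$. If $B$ is true on $Z$, then it is true on $Z'$, and we are done. So assume that $A$ is true and $T$ is false on $Z$. Then $A$ is true on $Z'$, so we are also done if $T$ is false on $Z'$. It remains to show that if $T$ is true on $Z'$, then so is $B$.

Since $T$ is true on $Z'$, we can choose $s\in\mathbb F_2^n$ such that $\mathrm{Col}(j,s_j)$ is true on $Z'$ for all $j$.

Since $T$ is false on $Z$, there is a $j^*$ such that $\mathrm{Col}(j^*,0)$ and $\mathrm{Col}(j^*,1)$ are both false on $Z$. The set $Z$ cannot contain both $z(i,j^*,0,v)$ and $z(i,j^*,1,v')$, for that would make $\mathrm{Col}(j^*,v+v')$ true. Hence, for each $i$, at least one of $\mathrm{Row}(i,0)$ and $\mathrm{Row}(i,1)$ is false on $Z$. Choose $r\in\mathbb F_2^n$ such that $\mathrm{Row}(i,r_i+1)$ is false on $Z$ for all $i$.

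The assignment $r+s$ falsifies some clause $c$. Let $\alpha=r|_c$, so that $\alpha+\gamma^c=s|_c$. In the conjunct of $A$ indexed by $(c,\alpha)$, all three $\mathrm{Row}$ formulas are false on $Z$. Therefore $w(c,\alpha)\in Z\subseteq Z'$. For $j\in V_c$, the formula $\mathrm{Col}(j,\alpha_j+\gamma^c_j)$ is $\mathrm{Col}(j,s_j)$, which is true on $Z'$. Thus the disjunct of $B$ indexed by $(c,\alpha)$ is true on $Z'$.

For (c), read $s$ and $y$ off from $Y=Y(s,y)$, and set

$$r=s+a,\qquad x_{ij}=y_{ij}+r_is_j,\qquad Y^a=X(r,x).$$

Each $z(i,j,r_i,x_{ij})$ is in $Y$, by the choice of $x$. Since $a$ satisfies every clause $c$, we have $r|_c=s|_c+a|_c\ne s|_c+\gamma^c$, so $w(c,r|_c)\in Y$. Thus $Y^a\subseteq Y$. The map $(s,y)\mapsto(r,x)$ is a bijection, so it preserves the uniform distribution.

For (d), note that each $\mathrm{Row}$ formula is a CNF with $n$ clauses. By distributivity, each conjunct of $A$ is a CNF with $n^3$ clauses, so $A$ is a polynomial-size CNF. Likewise, each disjunct of $B$ is a DNF with $(2n)^3$ terms. Finally, $\neg T$ is equivalent to $\bigvee_jN_j$, where

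$$N_j=\bigwedge_{i,v,v'}\big(\neg z(i,j,0,v)\vee\neg z(i,j,1,v')\big).$$

So $F_\varphi$ is equivalent to $B\vee\bigvee_j(A\wedge N_j)$, which is an OR of polynomially many polynomial-size CNFs. □

The next lemma is due to Komargodski et al. [2014]. We include the short proof because our definitions differ slightly from theirs.

**Lemma A.1.** *If one-way functions and witness encryption exist, then there is a scheme for all nondeterministic circuits.*

*Proof.* Let $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ be a pseudorandom generator [Håstad et al. 1999]. The share of $\ell\in U$ is a random seed $k_\ell$. The public string consists of the values $h_\ell=\Gamma(k_\ell)$ and a witness encryption of $b$ to the following NP statement: some set $Z$ is authorized and has $h_\ell$ in the range of $\Gamma$ for all $\ell\in Z$. An authorized set, with its seeds and a witness for the circuit, can decrypt.

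Let $Z_0$ be unauthorized. Replacing $h_\ell$ by a uniform string for each $\ell\notin Z_0$ changes $\sigma_{Z_0}$ indistinguishably. Except with probability $|U|2^{-\lambda}$, none of the new strings is in the range of $\Gamma$. In that case any $Z$ witnessing the statement is a subset of $Z_0$. By monotonicity there is no such authorized set. So the statement is false, and the encryption hides $b$. □

**Theorem 4.1.** *A scheme for unless policies, for depth-three formulas, or for all circuits implies witness encryption. If one-way functions exist, then the four notions are equivalent.*

*Proof.* Statement (c) trivially implies (b), and it implies (a) by Proposition 2.2(a). If one-way functions exist, then (d) implies (c) by Lemma A.1.

Now assume (a) or (b), and let $(\mathbf{Share},\mathbf{Rec})$ be the scheme. Given $\varphi$, let $P$ be an unless policy or depth-three formula equivalent to $F_\varphi$. It can be computed by Proposition 2.2(b) or Theorem 4.4(d).

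A *trial* consists of choosing $X\leftarrow\mathcal X$ and a uniform bit $\beta$, and computing $\sigma\leftarrow\mathbf{Share}(1^\lambda,P,\beta)$. It *succeeds* if $\mathbf{Rec}(1^\lambda,P,X,\sigma_X)=\beta$. Let $\pi$ be the probability of success, and let $k=50\lambda$. The algorithm $\mathbf{Enc}(1^\lambda,\varphi,b)$ proceeds as follows.

1. Run $k$ independent trials. If fewer than $0.8k$ succeed, output $b$, marked as unencrypted.
2. Otherwise, independently for $t=1,\ldots,k$, choose $Y_t\leftarrow\mathcal Y$ and a uniform bit $\beta_t$, and compute $\sigma^t\leftarrow\mathbf{Share}(1^\lambda,P,\beta_t)$. Output the triples $(Y_t,\sigma^t_{Y_t},\beta_t\oplus b)$.

The algorithm $\mathbf{Dec}$ returns an unencrypted bit as it is. Otherwise, using the satisfying assignment $a$, it runs $\mathbf{Rec}$ on $Y_t^a$ and the corresponding part of $\sigma^t_{Y_t}$. It adds the result to $\beta_t\oplus b$ modulo 2, and returns the majority of the $k$ bits so obtained.

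For correctness, suppose that $a$ satisfies $\varphi$. Here we use no guarantee about the scheme. If $\pi\le0.7$, then by Hoeffding's inequality step 2 is reached with probability at most $e^{-2(0.1)^2k}=e^{-\lambda}$. Suppose instead that $\pi>0.7$. By Theorem 4.4(c), the $k$ reconstructions performed by $\mathbf{Dec}$ are distributed exactly as independent trials. So the probability that at most half of them succeed is at most $e^{-2(0.2)^2k}\le e^{-\lambda}$. In both cases the error is at most $2^{-\lambda}$.

For security, suppose that $\varphi$ is unsatisfiable. By Theorem 4.4(a,b), $P$ is monotone, authorizes every sample from $\mathcal X$, and authorizes no sample from $\mathcal Y$. Hence $\pi\ge0.99$, and step 1 outputs $b$ with probability at most $e^{-\lambda}$.

In step 2, replace the sharing of $\beta_t$ by a sharing of $0$, for one $t$ at a time. Suppose that some replacement could be detected with nonnegligible advantage. By averaging, we could fix $Y_t$, $\beta_t$, and all the other triples so as to preserve the advantage. This would contradict privacy for the unauthorized set $Y_t$. After all the replacements, the bits $\beta_t\oplus b$ are uniform and independent of everything else, so the output does not depend on $b$. □

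**Corollary 4.2.** *Given one-way functions, a scheme for unless policies or depth-three formulas yields a scheme for nondeterministic circuits and public-key encryption.*

*Proof.* The first claim follows from Theorem 4.1 and Lemma A.1. For the second, we use the construction of Garg et al. [2013b]. The secret key is a seed $k$, and the public key is $\Gamma(k)$. A bit is encrypted to the statement that the public key is in the range of $\Gamma$. The public key is indistinguishable from a uniform string, for which this statement is false except with probability $2^{-\lambda}$. □

The last two proofs use known facts about statistical distance, which we denote by $\Delta$.

**Lemma A.2** [Sahai and Vadhan 2003; Fortnow 1987; Aiello and Håstad 1991].

*(a) Let $0<\mu<\nu<1$ be constants with $\mu<\nu^2$. The promise problem of deciding, for two sampling circuits, whether $\Delta\le\mu$ or $\Delta\ge\nu$ is in $\mathsf{AM}\cap\mathsf{coAM}$. In particular, this problem and its complement have polynomial-size nondeterministic circuits.*

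*(b) If two distributions are at distance $\Delta$, then the distance between their $k$-fold products is between $1-2e^{-k\Delta^2/2}$ and $k\Delta$.*

Take $q\ge108$ and $k=36q^2$ in (b). Distance at most $q^{-3}$ becomes distance at most $1/3$, and distance at least $1/(3q)$ becomes distance at least $1-2e^{-2}>2/3$. So by (a) there is an Arthur–Merlin protocol, polynomial in $q$ and the circuit sizes, that accepts in the first case and rejects in the second. By repetition, its error can be made at most $1/(100q)$. We call it the *closeness test*.

**Theorem 5.2.** *If $\mathcal G$ is hard and every polynomial-size sequence of monotone unless policies, or of monotone depth-three formulas, has a tailored scheme with hybrid proofs from $\mathcal G$, then $\mathsf{coNP}\subseteq\mathsf{AM}$.*

*Proof.* We first obtain a single polynomial bound that works for all formulas. Let $\varphi$ be an unsatisfiable 3-CNF of length $\lambda$. Define its *cost* to be the least $q\ge\lambda$ such that, at security parameter $\lambda$, there are circuits $\mathbf{Share}$ and $\mathbf{Rec}$ of size at most $q$ that are correct for $F_\varphi$ and have $(q,q^{-3})$-proofs for all unauthorized sets. The cost is infinite if there is no such $q$.

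For each length $\lambda$, choose an unsatisfiable formula $\varphi_\lambda$ of maximum cost. (If there is no unsatisfiable formula of that length, use a fixed one.) Apply the hypothesis to policies equivalent to the formulas $F_{\varphi_\lambda}$. We obtain a polynomial $Q(\lambda)\ge\lambda$ that bounds the sizes of the circuits and proofs, and a negligible $\varepsilon$. For large $\lambda$ we have $\varepsilon(\lambda)\le Q(\lambda)^{-3}$. Hence every sufficiently long unsatisfiable $\varphi$ has cost at most $Q(|\varphi|)$.

Consider the following protocol on an input $\varphi$ of length $\lambda$.

1. Merlin sends $q$, with $\lambda\le q\le Q(\lambda)$, and circuits $\mathbf{Share}$ and $\mathbf{Rec}$ of size at most $q$.
2. Arthur runs one trial with these circuits, as in the proof of Theorem 4.1, and rejects if it fails. He then sends an independent sample $Y\leftarrow\mathcal Y$.
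3. Merlin sends a sequence of hybrids of total length at most $q$. Arthur checks that their output lengths agree, and that the first and last are the circuits that output $\sigma_Y$ for the secrets $0$ and $1$.
4. They run the closeness test, in parallel, on every consecutive pair of hybrids with different circuits. Arthur accepts if all the tests accept.

Step 4 is efficient because $G^0$ and $G^1$ run in polynomial time, so each hybrid can be converted to an ordinary sampling circuit. If $\varphi$ is unsatisfiable and sufficiently long, then Merlin can make Arthur accept with probability at least $0.99-0.01=0.98$.

Suppose that $a$ satisfies $\varphi$, and fix Merlin's first message. Let $\pi$ be the success probability of the trial. If $\pi\le0.85$, then Arthur accepts with probability at most $0.85$. So assume that $\pi>0.85$.

Let $\pi(Y)$ be the probability that $\mathbf{Rec}$ recovers a uniform secret from $\sigma_{Y^a}$. By Theorem 4.4(c), the mean of $\pi(Y)$ is $\pi$. By Markov's inequality, $\pi(Y)<2/3$ with probability at most $0.45$.

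Fix $Y$ with $\pi(Y)\ge2/3$. Let $D$ be the circuit that runs $\mathbf{Rec}$ on the $Y^a$-part of $\sigma_Y$. It distinguishes the first hybrid from the last with advantage $2\pi(Y)-1\ge1/3$. It therefore distinguishes some consecutive pair with advantage at least $1/(3q)$.

If this pair had the same circuit $M$, then the composition of $D$ with $M$ would distinguish $G^0$ from $G^1$ with advantage at least $1/(3Q(\lambda))$. The size of this composition is bounded by a fixed polynomial in $\lambda$. Since $\mathcal G$ is hard, this is impossible once $\lambda$ exceeds a constant that is independent of $\varphi$ and of Merlin's messages. So the pair is tested in step 4, and its distance is at least $1/(3q)$. The test rejects with probability at least $0.99$. Thus, when $\pi>0.85$, Arthur accepts with probability at most $0.46$.

The finitely many short inputs can be handled by a table. We have a constant-round protocol for unsatisfiability with completeness $0.98$ and soundness $0.85$, in which Arthur's coins may be public. Such a protocol can be reduced to two rounds [Babai and Moran 1988], so $\mathsf{coNP}\subseteq\mathsf{AM}$. □

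**Theorem 5.4.** *Under Hypothesis H, there are monotone functions $f_n$ of $N=200n$ variables, with polynomial-size circuits, such that $\mathrm{dealer}(f_n)\ge2^{\eta N}$ for some $\eta>0$ and infinitely many $n$.*

*Proof.* Fix a linear map $E:\mathbb F_4^n\to\mathbb F_4^{12n}$ that sends every nonzero vector to a vector with more than $6n$ nonzero coordinates. Such a map exists. For a random map, Hoeffding's inequality bounds the probability of failure by $4^ne^{-2(1/4)^2\cdot12n}=(4e^{-3/2})^n<1$. Any $6n$ coordinates of $E(r)$ then determine $r$, which can be found by Gaussian elimination.

Let $\varphi$ have $n$ variables and $n$ clauses. Take the $8n$ variables $w(c,\alpha)$ as before, and the $192n$ variables $z(k,u,v)$ for $k\in[12n]$ and $u,v\in\mathbb F_4$. The variables with a given $k$ form a block. For $r,s\in\mathbb F_2^n\subseteq\mathbb F_4^n$ and $x,y\in\mathbb F_4^{12n}$, let

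$$
\begin{aligned}
X(r,x)&=\{z(k,E(r)_k,x_k):k\in[12n]\}\ \cup\ \{w(c,\alpha):\alpha=r|_c\},\\
Y(s,y)&=\{z(k,u,y_k+uE(s)_k):k\in[12n],\ u\in\mathbb F_4\}\ \cup\ \{w(c,\alpha):\alpha\ne s|_c+\gamma^c\}.
\end{aligned}
$$

Let $\mathcal X$ and $\mathcal Y$ be the distributions given by uniform parameters. If $a$ satisfies $\varphi$, set $r=s+a$ and $x_k=y_k+E(r)_kE(s)_k$. This is a bijection $(s,y)\mapsto(r,x)$ with $X(r,x)\subseteq Y(s,y)$. So Theorem 4.4(c) holds for these distributions too.

Call a set $Z$ *light* if at least $6n$ blocks contain at most one element of $Z$, and *heavy* otherwise. Let $f_\varphi$ accept $Z$ if either

- $Z$ is light and contains some $X(r,x)$, or
- $Z$ is heavy and is contained in no $Y(s,y)$.

Clearly $f_\varphi$ accepts every $X(r,x)$ and rejects every $Y(s,y)$.

Suppose that $Z\subseteq Z'$, that $f_\varphi$ accepts $Z$, and that $f_\varphi$ rejects $Z'$. The function is monotone on the light sets and on the heavy sets, and supersets of heavy sets are heavy. So $Z$ is light and $Z'$ is heavy. Then $X(r,x)\subseteq Z\subseteq Z'\subseteq Y(s,y)$ for some parameters, and the $w$-parts show that $r+s$ satisfies $\varphi$. Hence $f_\varphi$ is monotone whenever $\varphi$ is unsatisfiable.

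Given $E$ and $\varphi$, we can compute $f_\varphi$ in polynomial time.

- Suppose that $Z$ is light. If some block is empty, reject. Otherwise at least $6n$ blocks are singletons, and each of them fixes a coordinate of $E(r)$. So there is at most one candidate $r\in\mathbb F_2^n$. Reject if there is none. Otherwise check that each block $k$ has a point with first coordinate $E(r)_k$, and that every $w(c,r|_c)$ is in $Z$.
- Suppose that $Z$ is heavy. If some block has two points with the same first coordinate, accept. Otherwise more than $6n$ blocks each fix a slope, and hence a coordinate of $E(s)$. So there is at most one candidate $s\in\mathbb F_2^n$. Reject iff there is a candidate, the points of each block $k$ lie on a line of slope $E(s)_k$, and no $w(c,s|_c+\gamma^c)$ is in $Z$.

For $n\ge8$, let $f_n$ be a function $f_\varphi$ that maximizes $\mathrm{dealer}(f_\varphi)$ over unsatisfiable $\varphi$, and let $d_n$ be the maximum. We build a nondeterministic circuit for unsatisfiability. On input $\varphi$, it guesses a circuit $\mathbf{Share}$ of size at most $d_n$. It forms sampling circuits for

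$$I_b=(X,\sigma_X)\quad\text{and}\quad J_b=(Y,\sigma_Y)\qquad(b=0,1),$$

where $X\leftarrow\mathcal X$, $Y\leftarrow\mathcal Y$, and $\sigma\leftarrow\mathbf{Share}(b)$. It then runs two nondeterministic tests supplied by Lemma A.2(a), and accepts if both do.

- The first accepts if $\Delta(I_0,I_1)\ge0.98$ and rejects if $\Delta(I_0,I_1)\le1/2$.
- The second accepts if $\Delta(J_0,J_1)\le0.01$ and rejects if $\Delta(J_0,J_1)\ge1/2$.

If $\varphi$ is unsatisfiable, then an optimal dealer for $f_\varphi$ passes both tests. If $a$ satisfies $\varphi$, then the map $(Y,\sigma_Y)\mapsto(Y^a,\sigma_{Y^a})$ takes $J_b$ to $I_b$ for both values of $b$. So $\Delta(I_0,I_1)\le\Delta(J_0,J_1)$ for every guess, and one of the tests rejects.

The circuit has size $(n+d_n)^{O(1)}$. By Hypothesis H, this is greater than $2^{\delta n}$ for infinitely many $n$. Since $N=200n$, the theorem follows. □
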